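# On the Limits of Scalable Inference with Sorted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent and the online bootstrap give confidence intervals of length $O(N^{-1/2})$ from one pass over $N$ records, using memory proportional to the dimension $p$. Their theory assumes that the records arrive in random order, whereas large files are usually sorted. We determine what is lost when an i.i.d. sample from a correctly specified model is sorted before it is read. For median regression sorted by the response, and for logistic regression sorted by a binary variable outside the model, no one-pass procedure with $M\ge p$ bits of memory can estimate a given coefficient more accurately than order $N^{-\epsilon}\sqrt{p/M}$. Up to the factor $N^{\epsilon}$, this is the accuracy of a random subsample that fits in memory. The bound holds in large fixed dimension for median regression and in polylogarithmic dimension for logistic regression. For the latter, when $p\le N^{1/7}$, we show that root-$N$ intervals need about $p$, $p^2$ or $Np$ bits, according to whether the order is random, depends on the covariates, or depends on the responses as well.

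**Keywords:** Interval estimation, Large datasets, Logistic regression, Memory lower bounds, Quantile regression, Stochastic gradient descent, Subsampling

## 1 Introduction

Large clinical, financial and sensor datasets are seldom stored in random order. They are sorted by date, site or outcome, and shuffling them can cost more than fitting a model (Xu et al., 2022). The order is irrelevant to an estimator computed from the whole file. It matters a great deal to a recursive method such as averaged stochastic gradient descent (SGD; Polyak and Juditsky, 1992).

Fang, Xu and Yang (2017) showed that randomly weighted copies of SGD give valid intervals in one pass, with linear, logistic and median regression as their examples. Other one-pass methods use batch means (Chen et al., 2020) or updated information matrices (Luo and Song, 2020). Recent work gives finite-sample guarantees (Sheshukova et al., 2026; Butyrin et al., 2026; Wei et al., 2026) and allows Markov dependence (Samsonov et al., 2025). These results rely on each long stretch of the stream being representative of the population. Least squares needs no such assumption, since its sufficient statistics can be accumulated in any order. One may therefore hope that a better algorithm would remove the assumption in the other two examples.

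Stream order has been studied for the univariate median by Munro and Paterson (1980) and Guha and McGregor (2009). For regression, the closest lower bounds that we know concern worst-case datasets. Dagan, Kur and Shamir (2019) proved that linear prediction can need order $p^2$ bits. Li, Wang and Woodruff (2021) and Dexter, Drineas and Khanna (2024) proved that about $p/\eta^2$ bits are needed to report the absolute or logistic loss at a queried parameter with relative error $\eta$. Our problem asks much less of the algorithm: the data are a random sample, the model is correct, and only one coefficient is wanted.

We prove that even then no algorithm does essentially better than keeping a random subsample. The main tool is a bound on how much of a weak signal of strength $\delta$ can be retained in limited memory. It borrows the ideas of truncation and of an extractor condition from Raz (2017) and Garg, Raz and Tal (2018). The version of their method for noisy samples (Garg et al., 2021) gives memory bounds proportional to $1/\delta$. The comparison with subsampling requires $1/\delta^2$, which we obtain by a martingale argument.

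Section 2 defines sorted streams and three one-pass procedures. Section 3 states the results, Section 4 discusses their scope, and the Appendix contains the proofs.

## 2 Sorted streams and one-pass procedures

Take $N$ i.i.d. copies of $(T,X,Y)$, where $X\in\mathbb R^p$ is the covariate vector, $Y$ the response and $T\in\mathbb R$ a sort key. Arrange them by increasing key, breaking ties at random, and let $Z_n=(X_n,Y_n)$ be the $n$th record. A *one-pass procedure with $M$ bits* is a recursion

$$
s_n=\Psi_n(s_{n-1},Z_n,W)\in\{0,1\}^M,\qquad n=1,\dots,N,\tag{1}
$$

with fixed $s_0$, whose output is a function of $(s_N,W)$. The maps $\Psi_n$ are arbitrary measurable maps. The random seed $W$ is independent of the data and is not charged to the memory. The definition covers SGD, the online bootstrap, sketches and shuffle buffers. Our lower bounds remain true if all the keys are announced in advance.

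For a class $\mathcal P$ of laws of $(T,X,Y)$ with coefficient vector $\theta_0$, let $r(\mathcal P,M)$ be the infimum of those $r$ for which some $M$-bit procedure satisfies

$$
\sup_{P\in\mathcal P}\max_{j\le p}P\big(|\hat\theta_j-\theta_{0j}|>r\big)\le0.05 .
$$

This is the best half-width of a uniformly valid 95% interval of fixed width.

Our upper bounds concern logistic regression. Let $\mu(t)=e^t/(1+e^t)$ on $[-2,2]$, continued along its tangent lines outside that interval. Then $1/10\le\mu'\le1/4$ and $\mu'$ is Lipschitz. Both recursions below start at zero and round stored numbers to multiples of $N^{-10}$.

**Procedure 1** (Averaged SGD). With $\gamma=p\log N/N$, compute

$$
\hat\theta_n=\hat\theta_{n-1}+\gamma X_n\{Y_n-\mu(X_n^\top\hat\theta_{n-1})\},\tag{2}
$$

and report the average over $\lceil N/\log N\rceil\le n<N$.

**Procedure 2** (Recursive linearization). With $V_n=25pI+\sum_{i\le n}X_iX_i^\top$ and $t_n=X_n^\top\hat\theta_{n-1}$, compute

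$$
\hat\theta_n=\hat\theta_{n-1}+10V_n^{-1}X_n\{Y_n-\mu(t_n)\}.\tag{3}
$$

In the same pass accumulate

$$
H=\sum_n\mu'(t_n)X_nX_n^\top,\qquad G=\sum_nX_n\{Y_n-\mu(t_n)+\mu'(t_n)t_n\},
$$

and report $H^{-1}G$, or zero if $H$ is singular. Recursion (3) is an online Newton step (Hazan, Agarwal and Kale, 2007). Linearizing around a preliminary recursion is also a known device; see Zhang and Guo (2024).

**Procedure 3** (Subsampling). Store the records at $N'$ uniformly chosen distinct positions. After the pass, apply Procedure 2 to them in random order.

## 3 Theoretical Results

### 3.1 Model Setting 1

We first consider logistic regression under the following assumptions.

- **(A1).** $X\in\mathbb Z^p$, $\|X\|_2^2\le2p$, and the eigenvalues of $\mathbb E(XX^\top)$ lie in $[1/100,100]$.
- **(A2).** $\|\theta_0\|_2\le2$ and $|X^\top\theta_0|\le2$ almost surely.
- **(A3).** $Y\in\{0,1\}$ and $\mathbb P(Y=1\mid X)=\mu(X^\top\theta_0)$.

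By (A1), a record occupies at most $4p$ bits in a unary code. We distinguish three classes:

- $\mathcal L_1$, in which $T$ is independent of $(X,Y)$;
- $\mathcal L_2$, in which $T$ is independent of $Y$ given $X$;
- $\mathcal L_3$, in which $T$ is unrestricted.

Let $S=\mathbb E\{\mu'(X^\top\theta_0)XX^\top\}$, and let $\sigma_j^2=(S^{-1})_{jj}\le1000$ be the efficient variance.

**Lemma 1.** *As $N\to\infty$, the reported estimate satisfies $\sqrt N(\hat\theta_j-\theta_{0j})/\sigma_j\Rightarrow\mathcal N(0,1)$, uniformly in $j$ and over the stated class, in the following cases.*

*(i) Procedure 1 over $\mathcal L_1$, if $(\log N)^2\le p\le N^{1/7}$. It uses $O(p\log N)$ bits.*

*(ii) Procedure 2 over $\mathcal L_2$, if $p\le N^{1/5}$. It uses $O(p^2\log N)$ bits, and $N(H^{-1})_{jj}$ is consistent for $\sigma_j^2$.*

*(iii) Procedure 3 over $\mathcal L_3$, with $N'$ in place of $N$, if $N'\to\infty$ and $N'\ge p^5$. It uses $4pN'$ bits.*

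### 3.2 Model Setting 2

Next we consider median regression on a file sorted by its response. The class $\mathcal Q$ is defined as follows.

- **(B1).** $X\in[-1,1]^p$, $\|\theta_0\|_1\le2$, and the eigenvalues of $\mathbb E(XX^\top)$ lie in $[1/100,100]$.
- **(B2).** Given $X$, the response has median $X^\top\theta_0$. Within distance $1/2$ of this point it has a 1-Lipschitz density with values in $[1/100,1]$.
- **(B3).** $T=Y$.

The errors may be heteroscedastic. The sorting rule is fixed and known to the procedure.

### 3.3 The memory required for inference

The main result shows that subsampling cannot be improved upon by more than a factor $N^{\epsilon}$.

**Theorem 1.** *For each $\epsilon\in(0,1)$ there are constants $b,p_0,N_0$ with the following property. Let $N\ge N_0$ and $M\ge p$. Let $\mathcal P=\mathcal L_3$ with $p\ge(\log N)^b$, or let $\mathcal P=\mathcal Q$ with $p\ge p_0$. Put*

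$$
\Delta=N^{-\epsilon}\sqrt{p/M}.
$$

*For every one-pass procedure with $M$ bits there are $P_0,P_1\in\mathcal P$, with first coefficients $0$ and $\Delta$, under which the laws of the output are within $N^{-\epsilon/2}$ in total variation.*

In particular, $r(\mathcal P,M)\ge\Delta/2$. Any interval with coverage $1-\alpha$ over $\mathcal P$ has length at least $\Delta$ with $P_0$-probability at least $1-2\alpha-N^{-\epsilon/2}$. For median regression the theorem applies with $p$ fixed. For logistic regression some growth of $p$ is necessary, because a table of counts takes only $N^{o(1)}$ bits when $p=o(\log N)$.

For Wald-type inference in polynomially growing dimension, the factor $N^\epsilon$ can be removed.

**Theorem 2.** *Fix $a>0$. Suppose that $p\ge N^a$ and $M=o(Np)$, and let $\mathcal P$ be $\mathcal L_3$ or $\mathcal Q$. No sequence of one-pass procedures with $M$ bits satisfies*

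$$
\sup_{P\in\mathcal P}\sup_{u\in\mathbb R}\Big|P\big\{\sqrt N(\hat\theta_1-\theta_{01})\le u\sigma_P\big\}-\Phi(u)\Big|\to0\tag{4}
$$

*with positive numbers $\sigma_P$ bounded uniformly in $P$ and $N$.*

In the logistic model the entire file takes $O(Np)$ bits, and by Lemma 1(iii) this suffices for (4) when $p\le N^{1/5}$. Such inference on a single coefficient therefore needs memory of the same order as the raw data.

Finally, let $M_i^*$ be the least $M$ for which $r(\mathcal L_i,M)\le100/\sqrt N$.

**Theorem 3.** *For each $\epsilon\in(0,1)$ there is $b$ such that, for $(\log N)^b\le p\le N^{1/7}$ and all large $N$,*

$$
\begin{aligned}
p/2&\le M_1^*\le Cp\log N,\\
p^2/20&\le M_2^*\le Cp^2\log N,\\
N^{1-\epsilon}p&\le M_3^*\le4Np,
\end{aligned}
$$

*where $C$ is an absolute constant. Moreover, for $4p^6\le M\le Np$,*

$$
\tfrac12N^{-\epsilon}\sqrt{p/M}\le r(\mathcal L_3,M)\le C\sqrt{p/M}.
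$$

## 4 Discussion

The scalability of SGD-based inference rests on the order of the records as well as on the algorithm. An order driven by the covariates can be handled by storing a matrix, at no asymptotic loss of efficiency. Under an order that involves the responses, the effective sample size in the worst case is essentially the number of records that fit in memory.

In our examples, the early part of the file carries the evidence about the first coefficient, but reading that evidence requires the other coefficients. These become apparent only in the late part, when the early records are gone. Least squares escapes because its estimating equation is a polynomial in $\theta$, which can be accumulated without knowing $\theta_0$. A remark at the end of the Appendix extends the lower bounds to every Lipschitz binary link that is not a rational function, including the probit.

The results are asymptotic and minimax, and the constants $b$ and $p_0$ are large. They do not say that every sorted file is hard. In particular, they do not cover logistic regression sorted by $Y$ alone. We have not removed the factor $N^\epsilon$ from Theorem 1, optimized the range of $p$ in Lemma 1, or determined the memory needed with several passes.

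## Appendix

Throughout, $J$ is uniform on a finite set and independent of the data. We write $\mathbb E_J$ for the average over $J$, and $\|g\|_q=(\mathbb E_J|g(J)|^q)^{1/q}$ for functions of $J$. Constants $C$ may change from line to line. We begin with a general bound.

**Proposition 1.** *Let $q\ge2$ be an even integer, and let $\lambda\ge2$, $0<\delta\le1$, $N\ge2$ and $n_0\le N$. Let $Z_1,\dots,Z_{n_0}$ be independent under a law $Q$, with expectation $\mathbb E$. Suppose that $|f_J|\le1$, that $\mathbb Ef_J(Z_n)=0$, and that for every function $g$ and every $n$,*

$$
\Big(\mathbb E\big|\mathbb E_J\{g(J)f_J(Z_n)\}\big|^\lambda\Big)^{1/\lambda}\le N^{-2q-6}\|g\|_2.\tag{A.1}
$$

*Let $Q_J$ have density $\prod_n\{1+\delta f_J(Z_n)\}$ with respect to $Q$. For a deterministic $M$-bit procedure, let $\mathrm{TV}_J$ be the total variation distance between the laws of $s_{n_0}$ under $Q_J$ and $Q$. Then*

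$$
\mathbb E_J\mathrm{TV}_J\le C_q\,\delta N^{2/q}(1+M/\lambda)^{1/2}+3/N .
$$

**Proof.** Put $B=C_qN^{2/q}(1+M/\lambda)^{1/2}$, where $C_q\ge1$ is fixed in Step 3, and put $\eta=2\delta B$. We prove the bound $\eta+3/N$, so we may assume that $\eta\le1$. States of probability zero are ignored.

*Step 1: capping the likelihood ratio.* The likelihood ratio of $s_n$ satisfies

$$
L_n=\mathbb E[L_{n-1}\{1+\delta f_J(Z_n)\}\mid s_n].
$$

Define functions of $(s_n,J)$ by $\ell_0=1$ and

$$
\tilde\ell_n=\mathbb E[\ell_{n-1}\{1+\delta f_J(Z_n)\}\mid s_n],\qquad\ell_n=\min(\tilde\ell_n,1+\eta).
$$

Then $0\le\ell_n\le L_n$, $0\le\tilde\ell_n-\ell_n\le2$ and $\mathbb E\tilde\ell_n=\mathbb E\ell_{n-1}$. Hence

$$
\mathrm{TV}_J=\mathbb E(1-L_{n_0})_+\le\mathbb E(1+\eta-\ell_{n_0})\le\eta+2\sum_{n\le n_0}Q(\tilde\ell_n>1+\eta).\tag{A.2}
$$

Let $v_n(J)=\ell_{n-1}(s_{n-1},J)f_J(Z_n)$, so that $|v_n|\le2$. If $R$ is a function of $Z_1,\dots,Z_{n-1}$, then $\mathbb E(R\mid s_{n-1})=\mathbb E(R\mid s_{n-1},Z_n)$. Therefore $\mathbb E\{\mathbb E(R\mid s_{n-1})\mid s_n\}=\mathbb E(R\mid s_n)$. Since $\ell_{n-1}\le\tilde\ell_{n-1}$, induction gives

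$$
\tilde\ell_n\le1+\delta\,\mathbb E\Big\{\sum_{i\le n}v_i(J)\Bigm|s_n\Big\}.\tag{A.3}
$$

*Step 2: square-root cancellation over $J$.* Let $\mathcal G_1$ be the event that

$$
|\mathbb E_J(v_{i_1}\cdots v_{i_{q-1}}v_n)|\le2^qN^{-q}\quad\text{for all }n\text{ and all }i_1,\dots,i_{q-1}<n.
$$

Condition on $Z_1,\dots,Z_{n-1}$ and apply (A.1) to $g=\ell_{n-1}v_{i_1}\cdots v_{i_{q-1}}$, which is bounded by $2^q$. By Markov's inequality, each of the at most $N^q$ conditions fails with probability at most $N^{-q-6}$. Thus $Q(\mathcal G_1^c)\le N^{-6}$.

We claim that on $\mathcal G_1$, simultaneously for all sets $I\subset\{1,\dots,n_0\}$,

$$
\Big\|\sum_{i\in I}v_i\Big\|_q\le C(1+|I|)^{1/2},\tag{A.4}
$$

where $C$ depends only on $q$. Let $n=\max I$, and let $R$ be the sum over $I\setminus\{n\}$. We have

$$
(R+v_n)^q\le R^q+qR^{q-1}v_n+C(R^{q-2}+1).
$$

Expanding $R^{q-1}$ shows that $|\mathbb E_J(R^{q-1}v_n)|\le2^q$. Writing $y=1+\mathbb E_JR^q$, we obtain $1+\mathbb E_J(R+v_n)^q\le y+Cy^{1-2/q}$. By concavity, the $(2/q)$th power of the right side is at most $y^{2/q}+C$. Induction on $|I|$ proves (A.4).

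*Step 3: few records matter to any one state.* Define the nonrandom sets

$$
\mathcal A_{n,s}=\{J:\tilde\ell_n(s,J)>1+\eta\}.
$$

Call $(n,s)$ *heavy* if $\mathcal A_{n,s}$ contains at least a fraction $N^{-2}$ of all $J$. For such a set $\mathcal A$, let $F_i^{\mathcal A}$ be the average of $v_i(J)$ over $J\in\mathcal A$, and let

$$
I_{\mathcal A}=\{i:|F_i^{\mathcal A}|>1/N\}.
$$

Apply (A.1) to $g=\ell_{i-1}1_{\mathcal A}/\mathbb E_J1_{\mathcal A}$, for which $\|g\|_2\le2N$. Given $Z_1,\dots,Z_{i-1}$, the event $i\in I_{\mathcal A}$ then has probability at most $N^{-2\lambda}$. For integers $h\ge1$ it follows that

$$
Q(|I_{\mathcal A}|\ge h)\le N^hN^{-2\lambda h}\le N^{-\lambda h}.
$$

There are at most $N2^M$ heavy pairs. Let $\mathcal G_2$ be the event that $|I_{\mathcal A}|\le(M+7)/\lambda$ for all of them. A union bound gives $Q(\mathcal G_2^c)\le N^{-6}$.

Let $\mathcal G=\mathcal G_1\cap\mathcal G_2$. On $\mathcal G$, Hölder's inequality and (A.4) give, for every heavy pair and $\mathcal A=\mathcal A_{n,s}$,

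$$
\sum_{i\le n}F_i^{\mathcal A}\le1+N^{2/q}\Big\|\sum_{i\in I_{\mathcal A},\,i\le n}v_i\Big\|_q\le B,\tag{A.5}
$$

for a suitable $C_q$ depending only on $q$.

*Step 4: heavy states are rare.* The left side of (A.5) never exceeds $2N$. For heavy $(n,s)$, averaging (A.3) over $\mathcal A_{n,s}$ therefore yields

$$
2\delta B=\eta<\delta\{B+2N\,Q(\mathcal G^c\mid s_n=s)\}.
$$

So $Q(\mathcal G^c\mid s_n=s)\ge1/(2N)$, and $(n,s_n)$ is heavy with probability at most $2NQ(\mathcal G^c)\le4N^{-5}$. Consequently,

$$
\mathbb E_JQ(\tilde\ell_n>1+\eta)\le N^{-2}+4N^{-5}.
$$

Substitution in (A.2) completes the proof. $\square$

The next lemma verifies (A.1) for binary covariates. Hypercontractivity was used in a related way for one-way communication by Gavinsky et al. (2007).

Suppose that under $Q$ the records $Z_n=(U_n,x_n)$ are independent, with $x_n$ uniform on $\{\pm1\}^{K\times m}$ and independent of $U_n$. Let $J=(j_l,\kappa_l)_{l\le K}$ be uniform on $(\{1,\dots,m\}\times\{\pm1\})^K$. For $x=(x_{lj})$, put $\xi_l=\kappa_lx_{lj_l}$. Suppose that

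$$
f_J(U,x)=\sum_{A\subset\{1,\dots,K\},\ |A|\ge k}c_A(U)\prod_{l\in A}\xi_l,\qquad|f_J|\le1,\tag{A.6}
$$

where $k\ge1$ and the $c_A$ do not depend on $J$. By Parseval's identity, $\sum_Ac_A(U)^2\le1$.

**Lemma 2.** *(i) If $2\le\lambda\le m$, the left side of (A.1) is at most $(\lambda/m)^{k/2}\|g\|_2$.*

*(ii) Fix $a>0$ and $K\ge k\ge2\lceil5/a\rceil+2$, and let $m\ge N^a/(2K)$. Uniformly over $n_0\le N$ and statistics $s$ with at most $2^M$ values,*

$$
\mathbb E_J\mathbb E\Big[\mathbb E\Big\{\sum_{n\le n_0}f_J(Z_n)\Bigm|s\Big\}^2\Big]\le\frac{C(M+N\log N)}m+o(1).
$$

**Proof.** (i) For $j\in\{1,\dots,m\}^A$, let $e_{A,j}(J)$ equal $m^{|A|/2}\prod_{l\in A}\kappa_l$ if the indices of $J$ agree with $j$ on $A$, and zero otherwise. These functions are orthonormal, and

$$
F(x):=\mathbb E_J\{g(J)f_J(U,x)\}=\sum_{A,j}c_A(U)\,m^{-|A|/2}\,\mathbb E_J(ge_{A,j})\prod_{l\in A}x_{lj_l}.
$$

The inequality of Bonami (1970) states that a function on the uniform cube, with Fourier coefficients $\hat F(D)$, satisfies $(\mathbb E|F|^\lambda)^{2/\lambda}\le\sum_D(\lambda-1)^{|D|}\hat F(D)^2$ for $\lambda\ge2$. By Bessel's inequality, the sum here is at most $(\lambda/m)^k\|g\|_2^2$, for every $U$.

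(ii) Let $(Z_n')$ be a copy of the sample that is conditionally independent of it given $s$. The quantity to be bounded equals

$$
\mathbb E\sum_{n,n'}\mathbb E_J\{f_J(Z_n)f_J(Z'_{n'})\}.
$$

With $\rho_l(x,x')=m^{-1}\sum_jx_{lj}x'_{lj}$, we have

$$
|\mathbb E_J\{f_J(U,x)f_J(U',x')\}|=\Big|\sum_Ac_A(U)c_A(U')\prod_{l\in A}\rho_l\Big|\le\sum_{l\le K}|\rho_l|^k.
$$

Fix $l$, write $\rho=\rho_l$, and put $d=\lceil5/a\rceil$. By Hoeffding's inequality, $|\rho(x_n,x_i)|\le m^{-1/4}$ for all $n\ne i$, except with probability $2N^2e^{-\sqrt m/2}$. The exceptional event contributes $o(1)$.

Outside it, the matrix $\{\rho(x_n,x_i)^d\}$ has norm at most $1+Nm^{-d/4}\le2$. This is the Gram matrix of the $d$th tensor powers of the normalized $l$th rows. Hence $\sum_n\rho(x_n,x')^{2d}\le2$ for every $x'$ in the cube, and

$$
\sum_{n,n'}|\rho(x_n,x'_{n'})|^k\le2\Gamma,\qquad\Gamma=\sum_{n'}\max_n\rho(x_n,x'_{n'})^2.
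$$

For independent samples, $\mathbb Ee^{m\rho^2/4}\le\sqrt2$, so $\mathbb Ee^{m\Gamma/4}\le(2N)^N$. The actual samples have mutual information at most $M\log2$. The variational inequality for relative entropy gives $(m/4)\mathbb E\Gamma\le M+N\log(2N)$. $\square$

**The hard pairs.** In each model we construct laws $P_{J,0}$ and $P_{J,1}$ with linear predictors $t$ and $t+\Delta X^{(1)}$. Here $X^{(1)}\in\{\pm1\}$ is the first covariate, and $t=t_J\in[-1,1]$ is a linear function of the others. The laws have three properties.

- **(C1).** The key has the same distribution under all of them.
- **(C2).** Given a key at or below a fixed threshold, the law of the record under $P_{J,0}$ does not depend on $J$. Under $P_{J,1}$ it has relative density $1+\delta f_J$.
- **(C3).** Given a larger key, the record has the same law under $P_{J,0}$ and $P_{J,1}$.

Condition on the seed and the sorted keys. The records are then independent, and the first $n_0$ of them fall under (C2). By (C3), the output is obtained from $s_{n_0}$ by the same randomization under both laws. The distance between the output laws is therefore at most the mean of $\mathrm{TV}_J$ over the seed and keys.

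In the *binary design*, the reference law of $X$ is uniform on $\{\pm1\}^p$. We arrange $Km$ covariates other than $X^{(1)}$ as in Lemma 2, with $m=\lfloor(p-1)/K\rfloor$, and set $t=K^{-1}\sum_l\xi_l$. The response and the remaining covariates form $U$.

*Logistic regression.* Use the binary design with $K=2k$, and put $\beta=1/K$. For $\xi=\pm1$,

$$
1=\frac{\xi e^{\beta\xi}-\xi\cosh\beta}{\sinh\beta},\qquad e^{\beta\xi}=\frac{\xi e^{\beta\xi}\cosh\beta-\xi}{\sinh\beta}.
$$

Multiplying over $l$ expresses $1+e^t$ as a linear combination of the functions

$$
h_A=\prod_{l\in A}\xi_l\prod_{l\notin A}\xi_le^{\beta\xi_l}.
$$

The absolute coefficients sum to at most $2\coth(\beta/2)^K\le2(3K)^K$. Let $g_+$ collect the terms with $|A|\ge k$, and let $e^tg_-$ collect the others. Every Fourier monomial of $h_A$ contains $A$, and every Fourier monomial of $e^{-t}h_A$ contains the complement of $A$. Thus $g_\pm$ contain only monomials of degree at least $k$, and

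$$
g_++e^tg_-=1+e^t,\qquad|g_\pm|\le2e(3K)^K.\tag{A.7}
$$

Let the upper sign refer to $Y=1$ and the lower sign to $Y=0$. Define

$$
\delta=11(3K)^K\Delta,\qquad\delta f_J=(e^{\pm\Delta X^{(1)}}-1)g_\pm,
$$

and assume that $\delta\le1$. Then (A.6) holds. For $i\in\{0,1\}$, let $P_{J,i}$ give $(T,X,Y)$ mass proportional to

$$
1+i\delta f_J\quad\text{if }T=0,\qquad e^{\pm t}\quad\text{if }T=1.
$$

Neither total mass depends on $i$ or $J$, so (C1)–(C3) hold. By (A.7), the odds of $Y=1$ given $X$ are

$$
\frac{1+e^t+i(e^{\Delta X^{(1)}}-1)g_+}{1+e^{-t}+i(e^{-\Delta X^{(1)}}-1)g_-}=e^{t+i\Delta X^{(1)}}.
$$

The density of $X$ relative to the uniform law lies between $1/4$ and $3$. Hence both laws belong to $\mathcal L_3$.

*Median regression.* Use either the binary design with $\omega=\pi K/2$, or the following *continuous design*. Under its reference law the covariates are independent. A block $x$ of $d$ covariates is uniform on $[-1,1]^d$, and the others, including $X^{(1)}$, are uniform signs. Take

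$$
J\in\{1,\dots,L\}^d,\qquad t=\frac{J^\top x}{dL},\qquad\omega=\pi dL.
$$

Assume that $\omega\ge8$ and $\omega^2\Delta\le1$. Fix a smooth $\zeta:\mathbb R\to[0,1]$, supported in $(-2,2)$ and equal to one on $[-7/4,7/4]$, with $|\zeta'|\le8$. Put

$$
f_J=-\frac{X^{(1)}}{2\omega}\frac{\partial}{\partial y}\big[\zeta(y)\cos\{\omega(y-t)\}\big],\qquad\delta=\frac{2\omega\Delta}{\cos(\omega\Delta)}\le4\omega\Delta\le\frac12 .
$$

With respect to the reference law of $X$ times Lebesgue measure, let $P_{J,i}$ have density

$$
\frac{1+i\delta f_J}{10}\quad\text{for }-5\le y\le2,\qquad\frac{2t+3}{10}\quad\text{for }2<y\le3.
$$

Properties (C1)–(C3) hold with $T=Y$ and threshold $2$. For fixed $X$, the total mass is $(2t+10)/10$. The mass below $t+i\Delta X^{(1)}$ is

$$
\frac1{10}\Big[t+5+iX^{(1)}\Big\{\Delta-\frac{\delta\cos(\omega\Delta)}{2\omega}\Big\}\Big]=\frac{t+5}{10},
$$

so this point is the conditional median. Within distance $1/2$ of it, the conditional density lies in $[1/24,1/4]$ and has Lipschitz constant at most $\delta\omega/16\le1$. The density of $X$ relative to its reference law is $1+t/5$. Hence both laws belong to $\mathcal Q$.

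Finally, with $\mathrm i=\sqrt{-1}$, we can write $f_J=X^{(1)}\operatorname{Re}\{c(y)e^{\mathrm i\omega t}\}$, where $|c(y)|\le1$ and $c$ does not depend on $J$. In the binary design, $e^{\mathrm i\omega t}=\mathrm i^K\prod_l\xi_l$, so (A.6) holds. In the continuous design, the functions $e^{\mathrm i\pi J^\top x}$ are orthonormal, so

$$
\Big(\mathbb E\big|\mathbb E_J\{g(J)f_J(Z_n)\}\big|^2\Big)^{1/2}\le L^{-d/2}\|g\|_2.\tag{A.8}
$$

**Proof of Theorem 1.** Fix an even integer $q\ge16/\epsilon$, and put $b=2+32(4q+12)/\epsilon$.

Suppose first that $p\ge(\log N)^b$. In either model, use the binary design with

$$
k=\Big\lfloor\frac{\epsilon\log N}{16\log\log N}\Big\rfloor,\qquad K=2k,\qquad\lambda=mN^{-(4q+12)/k}.
$$

For large $N$ we have $(3K)^K\le N^{\epsilon/8}$ and $m\ge\lambda\ge p(\log N)^{1-b}\ge2$. Lemma 2(i) gives (A.1).

For median regression with $p<(\log N)^b$, use the continuous design with

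$$
L=\lceil N^{\epsilon/8}\rceil,\qquad d=\lceil16(2q+6)/\epsilon\rceil,\qquad p_0=d+1.
$$

Then (A.8) gives (A.1) with $\lambda=2$.

In every case $\Delta\le N^{-\epsilon}$, so the side conditions of the constructions hold for large $N$. Also, $\delta\le CN^{\epsilon/8}\Delta$ and $1+M/\lambda\le2(\log N)^bM/p$. Proposition 1 gives

$$
\mathbb E_J\mathrm{TV}_J\le CN^{-3\epsilon/4}(\log N)^{b/2}+3/N\le N^{-\epsilon/2},
$$

uniformly in the seed and keys. After averaging over these, some $J$ supplies the required pair. $\square$

**Proof of Theorem 2.** Use the binary design with the fixed values $k=2\lceil5/a\rceil+2$ and $K=2k$. Let $\Delta=h/\sqrt N$ for a small fixed $h>0$. Then $\delta\le Ch/\sqrt N$, with $C$ independent of $h$. Write

$$
\prod_n\{1+\delta f_J(Z_n)\}=1+\delta\sum_nf_J(Z_n)+R_J.
$$

The terms in the expansion of the product are orthogonal. Hence $\mathbb ER_J^2\le e^{N\delta^2}-1-N\delta^2\le(N\delta^2)^2$ when $N\delta^2\le1$. Conditioning on $s_{n_0}$ and using Lemma 2(ii), we obtain

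$$
\mathbb E_J\mathrm{TV}_J\le\delta\cdot o(\sqrt N)+N\delta^2\le Ch^2+o(1).
$$

Suppose that (4) holds with $\sigma_P\le\bar\sigma$. Uniformly in $J$, the event $\{\hat\theta_1\le0\}$ has probability $1/2+o(1)$ under $P_{J,0}$, and at most $\Phi(-h/\bar\sigma)+o(1)$ under $P_{J,1}$. Thus $1/2-\Phi(-h/\bar\sigma)\le Ch^2$, which is false for small $h$. $\square$

**Proof of Lemma 1.** Put $d_n=\hat\theta_n-\theta_0$, $u_n=X_n^\top d_{n-1}$ and $\varepsilon_n=Y_n-\mu(X_n^\top\theta_0)$. The residual in (2) and (3) equals $\varepsilon_n-a_nu_n$, where

$$
a_n\in[1/10,1/4],\qquad a_n=\mu'(X_n^\top\theta_0)+O(|u_n|).
$$

Let $v=S^{-1}e_j$. Both $\|v\|_2$ and $\sigma_j$ are bounded above and away from zero. It suffices to prove that the reported estimate satisfies

$$
\hat\theta_j-\theta_{0j}=N^{-1}\sum_nv^\top X_n\varepsilon_n+o_p(N^{-1/2}).\tag{A.9}
$$

Indeed, this sum does not depend on the order. Before sorting, its terms are i.i.d. and centered, have variance $\sigma_j^2$, and are bounded by $C\sqrt p$. The Berry–Esseen theorem therefore applies. We first ignore rounding.

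(i) Here the stream is i.i.d. Squaring (2) gives

$$
\mathbb E\|d_n\|_2^2\le(1-\gamma/1000)\,\mathbb E\|d_{n-1}\|_2^2+\gamma^2p/2.
$$

Since $p\ge(\log N)^2$, we have $\mathbb E\|d_n\|_2^2\le C\gamma p$ for $n\ge N/\log N$. Next,

$$
\gamma^{-1}v^\top(d_n-d_{n-1})=v^\top X_n\varepsilon_n-v^\top X_na_nu_n.
$$

Given the past, $v^\top X_na_nu_n$ has mean $e_j^\top d_{n-1}+O(p\|d_{n-1}\|_2^2)$ and variance $O(p\|d_{n-1}\|_2^2)$. Averaging over the retained steps leaves a remainder of $L^1$ norm at most

$$
C\big\{\gamma p^2+(\gamma p^2/N)^{1/2}+(p/\gamma)^{1/2}/N\big\}=o(N^{-1/2}).
$$

Only $o(N)$ steps are discarded, so (A.9) follows.

(ii) Condition on all keys and covariates. Under $\mathcal L_2$, the $\varepsilon_n$ remain independent and centered. Put $D_n=d_n^\top V_nd_n$ and $h_n=X_n^\top V_n^{-1}X_n\le2/25$. By (3),

$$
D_n-D_{n-1}=u_n^2+20u_n(\varepsilon_n-a_nu_n)+100h_n(\varepsilon_n-a_nu_n)^2.\tag{A.10}
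$$

Given the past, the right side has mean at most $-u_n^2/2+25h_n$. Also, $D_0\le100p$ and

$$
\sum_nh_n\le\log(\det V_N/\det V_0)\le p\log(1+N).
$$

Therefore $\mathbb E\sum_nu_n^2\le Cp\log N$. Taylor's formula and the Cauchy–Schwarz inequality give

$$
\Big\|G-H\theta_0-\sum_nX_n\varepsilon_n\Big\|_2=O_p(p^{3/2}\log N),\qquad\|H-NS\|=O_p\big(p^{3/2}\sqrt{N\log N}\big).
$$

For the second bound we also use that $\sum_n\mu'(X_n^\top\theta_0)X_nX_n^\top-NS$ does not depend on the order and has Frobenius norm $O_p(p\sqrt N)$. Since $\|\sum_nX_n\varepsilon_n\|_2=O_p(\sqrt{Np})$, we obtain (A.9) with remainder $O_p(p^2\log N/N)$. Consistency of $N(H^{-1})_{jj}$ follows as well.

For rounding, note that (A.10) is always at most a constant, and that in (i) the matrices $I-\gamma a_nX_nX_n^\top$ have norm at most one. All stored numbers are thus bounded by a fixed power of $N$ and take $O(\log N)$ bits. Rounding changes each one-step relation above by $O(N^{-5})$, which affects none of the bounds.

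(iii) Records taken from uniformly chosen distinct positions, in random order, form an i.i.d. sample. Apply (ii). $\square$

**Proof of Theorem 3.** The upper bounds follow from Lemma 1, with $N'=N$ or $N'=\lfloor M/(4p)\rfloor$ in part (iii). The lower bounds for $\mathcal L_3$ follow from Theorem 1, applied with $\epsilon/3$.

For the other two we use a standard consequence of Fano's inequality. If each of $\nu$ independent uniform signs can be guessed with error probability at most $0.1$ from an $M$-bit state and independent randomness, then $M\ge\nu/2$.

For $\mathcal L_1$, take $X$ uniform on $\{\pm1\}^p$ and $\theta_0$ uniform on $\{\pm1/p\}^p$. Accuracy better than $1/p$ recovers each sign. Since $100/\sqrt N<1/p$, we get $M_1^*\ge p/2$.

For $\mathcal L_2$, let $m$ be the largest perfect square with $2m+1\le p$. Split the coordinates into blocks of sizes $1$, $m$ and $p-1-m$. Let $B$ be a uniform $m\times m$ sign matrix, padded with zero columns to fit the third block. Given $i,j\le m$, put

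$$
\theta_0=(-B_{ij}/\sqrt m,\ -Be_j/\sqrt m,\ e_j).
$$

Draw $(T,X)$ from the following three types, with equal probabilities:

- $T=0$ and $X=(0,\sqrt m\,e_l,B^\top e_l)$, with $l$ uniform on $\{1,\dots,m\}$;
- $T=1$ and $X=(1,-e_i,0)$;
- $T=1$ and $X=(0,0,x)$, with $x$ a vector of independent uniform signs.

The linear predictors are $0$, $0$ and $x_j$. For $v=(v_1,v',v'')$,

$$
3\,\mathbb E(v^\top X)^2=\|v'+Bv''/\sqrt m\|_2^2+(v_1-v_i')^2+\|v''\|_2^2.
$$

If $\|B\|\le3\sqrt m$, the right side lies between $\|v\|_2^2/22$ and $13\|v\|_2^2$, so the law belongs to $\mathcal L_2$. This event has probability tending to one, because $\|B\|/\sqrt m\to2$ in probability (Geman, 1980).

The law of the records with $T=0$ depends only on $B$, and that of the records with $T=1$ depends only on $(i,j)$. Starting from the state after the first group, one can therefore simulate the rest of the pass for any $(i,j)$. Accuracy better than $m^{-1/2}$ for $\theta_{01}$ then recovers $B_{ij}$ with error probability at most $0.05+o(1)$. Hence $M_2^*\ge m^2/2\ge p^2/20$. $\square$

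**Remark** (Other links). Suppose that $p\ge N^a$. Theorems 1 and 2 remain true, with constants depending also on $a$ and the link, for any Lipschitz link $F:[-2,2]\to(0,1)$ that is not rational on $[-1,1]$.

To see this, put $F_1=F$ and $F_0=1-F$, and fix $k$. The functions $t^lF_y(t)$, for $0\le l<k$ and $y\in\{0,1\}$, are linearly independent on $[-1,1]$. They are therefore independent on the grid of values of $t$ in the binary design, for a large fixed $K$. For small $\Delta$, we can then choose $u(X^{(1)},t)=O(\Delta)$ so that

$$
D_y=(1+u)F_y(t+\Delta X^{(1)})-F_y(t)
$$

is orthogonal to $1,t,\dots,t^{k-1}$ for each $y$ and $X^{(1)}$. Being symmetric in $\xi$, the function $D_y$ has no Fourier monomials of degree below $k$.

Fix $0<w<\min_{y,t}F_y(t)$. Let $P_{J,i}$ assign mass $2^{-p}(w+iD_y)$ when $T=0$, and $2^{-p}\{F_y(t)-w\}$ when $T=1$. Then (C1)–(C3) and (A.6) hold with $\delta=O(\Delta)$. Both proofs apply once $k$ is chosen so large that $(4q+12)/k\le\min(a,\epsilon)/8$.
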